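# Scaling Limits at the Chaitin Point Are Harder to Compute than Omega

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heat capacity of the ensemble of halting programs of a universal Turing machine, meaning a prefix-free machine that simulates every other one after a fixed translator program. It has been conjectured that this ensemble has a tractable continuum limit at the temperature where its partition function equals Chaitin's $\Omega$. We show that the rescaled heat capacity converges only along subsequences, and never to a power law. Every such limit computes the totality problem $0''$, which lies one Turing jump above $\Omega$. This lower bound is optimal: for every universal machine, the Turing degrees of the limits are exactly the degrees $\ge 0''$. The optimal bound is also $0''$ for the limit laws of the kink density of critical output strings of fixed length. The proof encodes information in a step in the distribution of program sizes, which the other programs cannot cancel.

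**Keywords:** Chaitin's Omega, Algorithmic Thermodynamics, Continuum Limit, Turing Degree, Lebesgue Density

## 1 Introduction

Chaitin's halting probability $\Omega$ [1] is the value at $\beta_c=\ln2$ of the partition function

$$Z(\epsilon)=\sum_{\text{halting }p}e^{-\beta\, l(p)}=\sum_l P_l\,e^{-\epsilon l},\qquad \epsilon=\beta-\beta_c. \tag{1}$$

Here $p$ runs over the programs of a universal Turing machine (UTM), $l(p)$ is the program length, and $P_l$ is $2^{-l}$ times the number of halting programs of length $l$.

Schmidhuber [2] examined the phase transition at this "Chaitin point". Since the mean program size diverges there, he conjectured that the critical ensemble has a continuum description as a string theory. His hope was that this description would be independent of the machine and easier to handle than $\Omega$. In this note, we determine how easy a continuum limit can be.

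On a lattice, one sets $\beta=\beta_c+s\epsilon$ and removes the cutoff $\epsilon$ at fixed $s$. The parameter $s$ becomes the squared mass of a particle, or the cosmological constant of a random surface. Whatever else the continuum theory describes, it should reproduce the heat capacity $C=\beta^2\partial_\beta^2\ln Z$. We therefore call $\Phi$ a *scaling function* of the machine if

$$\Phi(s)=\lim_{i\to\infty}\frac{C(s\epsilon_i)}{C(\epsilon_i)}\qquad\text{for all }s>0, \tag{2}$$

for some positive sequence $\epsilon_i\to0$. The sequence may be tuned in any way and need not be computable.

We write $\lg=\log_2$, $K$ for prefix complexity, and $\asymp$ for equality up to bounded factors.

**Theorem 1.** *For every UTM:*

*(a) $C(\epsilon)\asymp\epsilon^{-2}\,2^{-K(k)}$ as $\epsilon\to0$, where $k=\lceil\lg(1/\epsilon)\rceil$.*

*(b) Every positive sequence $\epsilon_i\to0$ has a subsequence along which (2) exists.*

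*(c) There is $\delta>0$ such that, for every scaling function, every $s_0>0$ and every integer $r\ge2$, the ratio of the maximum to the minimum of $s^2\Phi(s)$ on $[s_0,2^rs_0]$ lies between $\delta r/\lg^2r$ and $\delta^{-1}r\lg^2r$.*

By (c), no scaling function is a power of $s$, even up to bounded factors. In particular, the limit (2) does not exist over all $\epsilon\to0$, since it would then be multiplicative. This leaves room for a continuum theory that is not scale invariant but can still be solved. Our main result excludes this too.

**Theorem 2.** *For every UTM:*

*(a) Every scaling function has a Turing degree, and this degree is at least $0''$.*

*(b) Every degree $\ge0''$, including $0''$ itself, is the degree of a scaling function.*

*(c) The scaling functions of any two UTMs along the same sequence $\epsilon_i$ have the same degree.*

Here $0''$ is the degree of the problem of deciding whether an algorithm halts on *all* inputs. It lies strictly above the degree $0'$ of $\Omega$. Thus $\Omega$ computes the heat capacity at every rational $\epsilon>0$, but none of its scaling limits.

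The difficulty in (a) is that the heat capacity sums over all programs. A UTM simulates any machine that we design to send a signal, but it also runs programs that may be designed to hide this signal. We show that a downward step in the distribution of program sizes cannot be hidden, if it is placed at a halting probability. The distance between two such steps then encodes $0''$.

## 2 Relation to Previous Work

The sum (1) was introduced by Tadaki [3]. Its thermodynamics was developed by Calude and Stay [4], Tadaki [5], and Baez and Stay [6]. Tadaki determined the degree of randomness of the partition function and of the heat capacity at computable temperatures below the critical one. These numbers are all computable from $\Omega$. Theorem 1(a) is a routine consequence of estimates of the kind that Solovay obtained for the number of halting programs (see [7]).

The closest predecessor of Theorem 2 that we know is due to Bienvenu, Desfontaines and Shen [8]. They proved that the fraction of halting programs of a plain optimal machine has no limit, and that all its limit points are Martin-Löf random relative to $0'$. Related results on limits of conditional complexity are in [9]. Such randomness shows that a limit cannot be computed from $0'$. It does not show that the limit computes anything: a real that is random relative to $0'$ does not even compute $0'$. For scaling functions, we obtain the exact set of degrees.

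Section 5 belongs to the study of differentiation at random points. It is known that lower semicomputable measures need not have a density at a Martin-Löf random point [10, 11]. Lebesgue measure on $[0,\Omega)$ is an example. We show that the failure at a halting probability has a definite sign, and that this persists in limits. The covering argument is a finite version of Riesz's proof of Lebesgue's differentiation theorem [12], in the spirit of Bishop's upcrossing inequalities [13]. For Theorem 2(b), we use the limit theorem of Barmpalias and Lewis-Pye [14] (see also [15, 16]).

In a different setting, Hamiltonians have been constructed with uncomputable renormalization flows [17], or with a critical coupling equal to $\Omega$ [18]. Our results require no special choice of the UTM.

## 3 Turing Machines and Oracles

A *machine* is a partial computable map on bit strings with a prefix-free domain. As in [2], $U$ is a *UTM* if every machine $T$ has a translator $c$ such that $U(cp)=T(p)$ for all $p$, each side being defined exactly when the other is. The *weight* of a program $p$ is $2^{-l(p)}$.

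A function is *lower semicomputable* (lsc) if it is the limit of a nondecreasing computable sequence of rational approximations, uniformly in its arguments. We list the computably enumerable (c.e.) sets as $W_0,W_1,\dots$, and identify pairs of integers with integers.

We define $K$ by a fixed reference UTM and put $m(k)=2^{-K(k)}$. The following facts are standard [7].

- *Coding theorem:* every summable lsc function $f\ge0$ on $\mathbb N$ satisfies $f=O(m)$.
- *Kraft–Chaitin theorem:* given a c.e. list of requests "a program of length $l$ with output $B$" of total weight at most 1, one can effectively assign distinct programs to the requests so that they form a machine.
- With $j\ge2$ in the last two formulas,

$$m(k\pm j)=O\big(m(k)/m(j)\big),\qquad 1/m(j)=O(j\lg^2j),\qquad 1/m(2^j)=O(j^2). \tag{3}$$

An oracle $X$ *computes* $\Phi$ if it computes $\Phi(s)$ to any given precision for rational $s$. If the oracles that compute $\Phi$ are exactly those that compute a certain set, the degree of this set is the *degree* of $\Phi$. An oracle computes a measure if it computes the integrals of all rational piecewise linear continuous functions of compact support.

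The upper right and lower left densities of a measure $\nu$ at a point $z$ are

$$D^+\nu(z)=\limsup_{h\downarrow0}\frac{\nu(z,z+h]}{h},\qquad D_-\nu(z)=\liminf_{h\downarrow0}\frac{\nu(z-h,z]}{h}.$$

We call $z$ a *step* of $\nu$ if it is not an atom and $D^+\nu(z)<D_-\nu(z)$. The following is proved in appendix A1.

**Lemma 1.** *An oracle that computes a finite measure of compact support on $\mathbb R$ also computes the position of each of its atoms and steps.*

## 4 The Heat Capacity

In this section, we prove Theorem 1 and express the scaling functions in terms of the distribution of program sizes. Fix a UTM $U$ and define measures on $(0,\infty)$ by

$$\nu_k=2^{K(k)}\sum_lP_l\,\delta_{l/2^k}.$$

By the coding theorem, the programs with $2^k\le l<2^{k+1}$ have total weight $O(m(k))$. Together with (3), this gives

$$\nu_k[2^j,2^{j+1})=O(1+j^2)\qquad\text{uniformly in }k\text{ and }j\in\mathbb Z. \tag{4}$$

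For a lower bound, consider the *padding machine*. It reads a reference program for some $k$, reads on until it has read exactly $2^k$ bits in total, and halts. If $c$ is its translator, then for large $k$

$$\nu_k\{1+l(c)/2^k\}\ge2^{-l(c)}. \tag{5}$$

Now write $\epsilon=\xi2^{-k}$ with $1\le\xi<2$. By (4) and (5),

$$\epsilon^2Z''(\epsilon)=m(k)\int(\xi x)^2e^{-\xi x}\,d\nu_k(x)\asymp m(k).$$

In the same way, $\epsilon Z'(\epsilon)=O(m(k))$. Since $m(k)\to0$, the term $Z'^2$ is negligible against $Z''$, and

$$C(\epsilon)=\big(\beta_c^2/\Omega+o(1)\big)\,Z''(\epsilon).$$

This proves (a).

Let $\epsilon_i=\xi_i2^{-k_i}\to0$. By (4), we can pass to a subsequence along which $\xi_i\to\xi\in[1,2]$ and $\nu_{k_i}$ converges vaguely on $(0,\infty)$ to a measure $\nu$. By (5), $\nu$ has an atom at 1. The bound (4) also controls the contributions of very small and very large $x$, so (2) converges locally uniformly to

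$$\Phi(s)=\frac{\Psi(\xi s)}{\Psi(\xi)},\qquad \Psi(s)=\int x^2e^{-sx}\,d\nu(x). \tag{6}$$

This proves (b), and shows that every scaling function has the form (6).

By (a), it suffices for (c) to bound the ratio $\max m/\min m$ on $r+1$ consecutive integers. The upper bound follows from (3). For the lower bound, note that

$$f(k)=\sum_{q\mid k}m(q)\sum_{|k'-k|<q}m(k')$$

is lsc with sum at most 2, so $f=O(m)$. Let $q$ be the power of two with $r/2<q\le r$. Any $q$ consecutive integers in our range include a multiple $k$ of $q$, and $f(k)\ge q\,m(q)\min m$. Since $1/m(q)=O(\lg^2r)$, Theorem 1 follows. ∎

Nothing is gained by renormalizing the free energy instead of the heat capacity. Suppose that $a_i\ln Z(s\epsilon_i)-b_i-b_i's$ converges to a function $F(s)$ that is not affine. Passing to a subsequence and integrating (2) twice shows that $F''$ is a nonzero multiple of a scaling function. As $F'$ and $F''$ are monotone and continuous, they can be computed from $F$ by difference quotients. So Theorem 2(a) implies that $F$ also computes $0''$.

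## 5 Densities at a Halting Probability

We now show that the density of a limit of lsc measures cannot jump *upward* at a halting probability. We begin with a counting statement that does not involve computability.

Let $N$ be a positive integer and $\mu$ a finite measure on $\mathbb Z$. Fix rationals $0<a<b$ and positive integers $J,A$. We say that an integer $y$ *alternates* for $\mu$ if there are positive integers $h_1,\dots,h_{2J}$, with $h_1\le N$ and $h_r\ge Ah_{r+1}$, such that

$$\mu(y-h_r,y]<ah_r\quad(r\text{ odd}),\qquad \mu(y,y+h_r]>bh_r\quad(r\text{ even}). \tag{7}$$

**Lemma 2.** *Let $\mu$ have total mass at most $MN$, where $M$ is an integer.*

*(i) For $\Lambda>0$, at most $6MN/\Lambda$ integers $y$ satisfy $\mu[y-h,y+h]>\Lambda h$ for some integer $h\ge1$.*

*(ii) From $a,b,M$ and $g\in\mathbb N$ alone, one can compute $J$ and $A$ such that at most $2^{-g}N$ integers in $[0,N]$ alternate for $\mu$.*

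The proof is in appendix A2.

Let $n$ be a parameter, and let $\Omega_n=\sum_x2^{-K(x|n)}$. For an lsc function $\alpha_n\in[0,1]$, put

$$\omega_n=\tfrac14(1+\Omega_n+\alpha_n)\in\big[\tfrac14,\tfrac34\big]. \tag{8}$$

**Lemma 3.** *Let $N=N(n)$ be a computable positive integer, and let the weights $\mu_n(l)\ge0$, $l=0,\dots,N$, be lsc in $(n,l)$. Suppose that along some sequence $n_i$, not necessarily computable,*

$$N\to\infty,\qquad\omega_n\to\omega,\qquad\frac1N\sum_l\mu_n(l)\,\delta_{l/N}\to\mu\quad\text{weakly on }[0,1],$$

*with $\mu$ finite. Then $\mu(\omega-h,\omega+h)=O(h)$ and $D^+\mu(\omega)\le D_-\mu(\omega)$.*

*Proof.* Choose $M$ such that $\mu_n$ has mass at most $MN$ for all $n=n_i$. A second index $t$ will denote approximations from below at time $t$. Put $w_n=\lceil N\omega_n\rceil$ and $w_{n,t}=\lceil N\omega_{n,t}\rceil$. We think of $w_{n,t}$ as a front, which moves to the right and eventually comes to rest at $w_n$.

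*Step 1: the resting place is incompressible.* This is Chaitin's argument. Given $n$ and $w_n$, wait until $w_{n,t}=w_n$. From then on, $\Omega_n$ grows by less than $4/N$. So the first $x$ for which no description given $n$ has yet been found has $K(x|n)>\lg N-2$. Hence

$$K(w_n|n)\ge\lg N-O(1).$$

We use this in the following form.

$(*)$ *Let the sets $E_{n,g}\subset\{0,\dots,N\}$ be c.e. uniformly in $n$ and $g$, with $|E_{n,g}|\le2^{-g}N$ whenever $n=n_i$. Then there is a $g$ such that $w_{n_i}\notin E_{n_i,g}$ for all $i$.*

Indeed, a member of $E_{n_i,g}$ is specified by $g$ and by its position in the enumeration. Its complexity given $n_i$ is thus at most $\lg N-g+O(\lg(g+2))$.

*Step 2: the density is bounded.* Let $E_{n,g}$ consist of those $y\in\{0,\dots,N\}$ that are counted in Lemma 2(i), for the measure $\mu_n$ and $\Lambda=6M2^g$. These sets are uniformly c.e. By $(*)$, there is a $\Lambda$ such that $\mu_n[w_n-h,w_n+h]\le\Lambda h$ for all $n=n_i$ and all integers $h\ge1$. In the limit, $\mu(\omega-h,\omega+h)\le\Lambda h$ for all real $h>0$. In particular, $\omega$ is not an atom.

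*Step 3: few positions of the front ever alternate.* Fix rationals $0<a<b$. For each $g$, take $J,A$ from Lemma 2(ii), and now let

$$E_{n,g}=\{y:\ \text{for some }t,\ \ w_{n,t}=y\ \text{ and }\ y\text{ alternates for }\mu_{n,t}\}.$$

These sets are uniformly c.e. To count their elements, we freeze each weight when the front arrives. That is, let $\bar\mu_n(l)=\mu_{n,t}(l)$ for the first $t$ with $w_{n,t}\ge l$, and let $\bar\mu_n(l)=\mu_n(l)$ if there is no such $t$. Whenever $w_{n,t}=y$, we have

$$\bar\mu_n(l)\le\mu_{n,t}(l)\quad\text{for }l\le y,\qquad\bar\mu_n(l)\ge\mu_{n,t}(l)\quad\text{for }l>y.$$

Replacing $\mu_{n,t}$ by $\bar\mu_n$ therefore preserves both kinds of inequality in (7). So all members of $E_{n,g}$ alternate for the single measure $\bar\mu_n\le\mu_n$. By Lemma 2(ii), $|E_{n,g}|\le2^{-g}N$ for $n=n_i$.

*Step 4: conclusion.* Suppose that $D_-\mu(\omega)<a<b<D^+\mu(\omega)$. Apply $(*)$ to the sets of step 3 to obtain $g$, and with it $J$ and $A$. We can choose positive reals $x_1,\dots,x_{2J}$, with $x_1<1/4$ and $x_r>Ax_{r+1}$, such that

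$$\mu(\omega-x_r,\omega]<ax_r\quad(r\text{ odd}),\qquad\mu(\omega,\omega+x_r]>bx_r\quad(r\text{ even}).$$

By slightly decreasing $x_r$ for odd $r$ and increasing it for even $r$, we ensure that no endpoint is an atom. Weak convergence then shows that $w_n$ alternates for $\mu_n$, with $h_r=\lfloor x_rN\rfloor$, when $n=n_i$ and $i$ is large. The inequalities are strict, so they also hold for $\mu_{n,t}$ at some time after the front has come to rest. Thus $w_n\in E_{n,g}$, contradicting the choice of $g$. ∎

## 6 The Step Machine

We can now prove parts (a) and (c) of Theorem 2. Let $\Phi$ be a scaling function of $U$, with $k_i,\xi,\nu$ as in (6). Our parameters will be pairs $n=(k,j)$, where $j$ is a guess for $K(k)$. We put

$$N(n)=2^k,\qquad n_i=(k_i,K(k_i)).$$

By a diagonal argument, we pass to a subsequence along which $\Omega_{n_i}$ converges and each statement "$n_i\in W_e$" is eventually true or eventually false. Let

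$$S=\{e:\ n_i\in W_e\text{ for all large }i\}. \tag{9}$$

We will show that

$$X\text{ computes }\Phi\iff X\text{ computes }S\text{ and }\xi. \tag{10}$$

This implies (c), because $S$ and $\xi$ are defined without reference to $U$, and we can use one subsequence for both machines. It also implies (a). Given any algorithm, the pairs $(k,j)$ such that it halts on all inputs $0,\dots,k$ form a c.e. set $W_e$, whose index we can compute. Since $k_i\to\infty$, we have $e\in S$ exactly when the algorithm halts on all inputs. So $S$ computes $0''$.

The implication from right to left in (10) is direct. For rational $s>0$, the quantity

$$\Psi_n(s)=2^j\sum_lP_l\,(l/2^k)^2\,e^{-sl/2^k}$$

is lsc, and $\Psi_{n_i}(s)\to\Psi(s)$. For rational $q$, we ask whether an index of the c.e. set $\{n:\Psi_n(s)>q\}$ lies in $S$. If it does, $\Psi(s)\ge q$, and otherwise $\Psi(s)\le q$. Thus $S$ computes the continuous monotone function $\Psi$, and together with $\xi$ it computes $\Phi$.

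For the converse, we put steps into $\nu$.

**Lemma 4.** *Let $\alpha_n\in[0,1]$ be lsc and convergent along $n_i$, and let $\omega=\lim\omega_{n_i}$ with $\omega_n$ as in (8). Then $1+\omega$ is a step of $\nu$.*

*Proof.* We define the *step machine* by the following requests. For every $n=(k,j)$ with $k\ge3$ and $K(k)\le j\le k$, and every integer $0\le l<w_n=\lceil N\omega_n\rceil$, request programs of length $N+l$ with total weight $2^{-j-1}/N$ and empty output.

The conditions on $n$ and $l$ are c.e. The number of programs requested is an integer, as $N\ge2k+1$. The total weight is at most

$$\sum_k\ \sum_{j\ge K(k)}2^{-j-1}=\sum_km(k)\le1.$$

So the machine exists. Let $c$ be its translator for $U$.

Say that a halting program of $U$ *belongs to* $n$ if it has the form $cp$, where $p$ was assigned to a request made for $n$. This is decidable for halting programs: if $U(cp)$ halts, then $p$ eventually appears in the assignment.

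For $0\le l\le N$, let $\mu_n(l)$ be $2^jN$ times the total weight of the halting programs of $U$ of length $N+l$ that do *not* belong to $n$. These weights are lsc. By (4), their sum is $O(N)$ for $n=n_i$. So the hypotheses of Lemma 3 hold along a further subsequence, with some limit $\mu$.

For large $i$, the programs that belong to $n=n_i$ contribute the mass $2^{-l(c)-1}/N$ to $\nu_{k_i}$ at each of the points $1+(l+l(c))/N$ with $0\le l<w_n$. Therefore, on $0<x<1$,

$$d\nu(1+x)=d\mu(x)+2^{-l(c)-1}\,\mathbf 1_{x<\omega}\,dx.$$

By Lemma 3, $1+\omega$ is not an atom, the densities there are finite, and

$$D_-\nu(1+\omega)\ \ge\ D^+\nu(1+\omega)+2^{-l(c)-1}.\qquad∎$$

Now suppose that $X$ computes $\Phi$. By (6), the numbers $\Phi(1),\Phi(2),\dots$ are the moments of a probability measure $\rho$ on $[0,1]$, namely the image of $x^2e^{-\xi x}\,d\nu(x)/\Psi(\xi)$ under $x\mapsto e^{-\xi x}$. By polynomial approximation, $X$ computes $\rho$. Since $\rho$ has an atom at $e^{-\xi}$, Lemma 1 shows that $X$ computes $\xi$.

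Undoing the change of variables, $X$ computes $\nu/\Psi(\xi)$. We multiply this measure by a computable continuous cutoff of compact support in $(0,\infty)$ that equals 1 on $[1,2]$. By Lemma 1, $X$ computes each step provided by Lemma 4.

We use two steps, given by

$$\alpha_n=0\qquad\text{and}\qquad\alpha_n=\sum_{e:\ n\in W_e}3^{-e-1}.$$

In the distance between them, the unknown limit of $\Omega_{n_i}$ cancels. By (8) and (9), this distance is

$$\frac14\sum_{e\in S}3^{-e-1}.$$

Each term of the full series exceeds the sum of all later terms, so $S$ can be read off effectively. This proves (10), and with it Theorem 2(a) and (c). ∎

Part (c) cannot be improved to equality of the scaling functions. Given $U$, let $V(0p)=U(p)$, and let $V(1p)$ run the padding machine on $p$. Along a common subsequence, the limit measure of $V$ is $\frac12(\nu+\nu')$, where $\nu'$ is nonzero and supported on the powers of two. Since $\nu(1,2)>0$ by Lemma 4, this is not a multiple of $\nu$. Hence $U$ and $V$ never have the same scaling function along the same sequence.

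## 7 The Easiest Scaling Functions

It remains to prove Theorem 2(b). By (10), we need a sequence of pairs $(k,K(k))$ for which $S$ is computable from $0''$.

Such a sequence is obtained by deciding the sets $W_e$ one at a time, always keeping infinitely many pairs. However, the pairs $(k,K(k))$ form only a difference of two c.e. sets, and $0''$ cannot in general tell whether such a difference is infinite. We replace "infinite" by a stronger property, using the following result [14, 15], stated in this form in [16, Theorem 1.7].

**Limit theorem (Barmpalias and Lewis-Pye).** *Let $\gamma$ and $\theta$ be lsc reals, with $\gamma$ Martin-Löf random. For nondecreasing computable rational approximations $\gamma_t\to\gamma$ and $\theta_t\to\theta$, the limit*

$$\partial\theta=\lim_{t\to\infty}\frac{\theta-\theta_t}{\gamma-\gamma_t}$$

*exists, is finite, and does not depend on the approximations.*

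It follows that $\partial$ is additive, vanishes on the rationals, and extends additively to differences of lsc reals. Since the ratios are computable from $0'$, their limit is computable from $0''$, uniformly in the approximations.

We take $\gamma=\sum_km(k)$, which is random by Chaitin's argument [7]. For a set $R$ of pairs $(k,j)$ with $j\ge K(k)$, put

$$\theta(R)=\sum_{(k,j)\in R}2^{-j-1}.$$

If $R$ is a difference of c.e. sets, then $\theta(R)$ is a difference of lsc reals, and we define $d(R)=\partial\theta(R)$. This function is additive and computable from $0''$. It vanishes on finite sets, so $d(R)>0$ implies that $R$ is infinite.

Start with $R_0=\{(k,K(k)):k\in\mathbb N\}$. We have $\theta(R_0)=\gamma/2$, and hence $d(R_0)=1/2$. Given $R_e$ with $d(R_e)>0$, both $R_e\cap W_e$ and $R_e\setminus W_e$ are differences of c.e. sets, and $d$ is positive on at least one of them. Using $0''$, we approximate both values until one is seen to be positive, and call that set $R_{e+1}$.

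Now choose $n_i\in R_i$ with $k_i\to\infty$. The set $S$ of (9) records our decisions, so it is computable from $0''$. Given any degree $\ge0''$, take a real $\xi\in(1,2)$ of this degree and put $\epsilon_i=\xi2^{-k_i}$. By Theorem 1(b), a subsequence yields a scaling function. By (10), it has the degree of $\xi$. This completes the proof of Theorem 2. ∎

## 8 Bit Strings of Fixed Length

A second route to a continuum limit was proposed in [2]. There, one fixes the length $L$ of the output and asks whether kinks condense at the critical point and destroy the long-range order, as in a second-order transition. The same lower bound applies to this route.

At $\beta=\beta_c$, a bit string $B$ of length $L$ has the probability

$$Q_L(B)=\frac1{Z_L}\sum_{U(p)=B}2^{-l(p)}.$$

We call a pair of unequal neighboring bits a *kink*. Let $\lambda_L$ be the law under $Q_L$ of the number of kinks divided by $L$.

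**Theorem 3.** *For every UTM, every weak limit point of $\lambda_L$ as $L\to\infty$ has atoms at $0$ and $1/2$, and computes $0''$. Some limit point is computable from $0''$.*

*Proof.* The coding theorem gives $Z_L=O(m(L))$. Consider the two machines that read a reference program for $L$ and then print, respectively, $L$ zeros and the next $L$ program bits. They show that $Z_L\asymp m(L)$, and that

$$Q_L(0^L)\ge\delta,\qquad Q_L(B)\ge\delta\,2^{-L}\quad\text{for all }B,$$

with $\delta>0$ independent of $L$. This gives the two atoms.

Let $\lambda_{L_i}\to\lambda$. We use $n=(L,j)$, $N(n)=L$ and $n_i=(L_i,K(L_i))$, and define $S$ along a subsequence as in section 6. We may also assume that $2^{K(L)}Z_L$ and $L/2^{\lceil\lg L\rceil}$ converge. Both limits are positive and finite.

For each $j\ge K(L)$ and $0\le l<w_n$, the step machine now requests one program of length $j+1+\lceil\lg L\rceil$, whose output has length $L$ and exactly $l$ kinks. The total weight is again at most 1. Let $\mu_n(l)$ be $2^jL$ times the weight of the halting programs that have such an output and do not belong to $n$.

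As in Lemma 4, a positive multiple of $\lambda$ is the sum of a limit $\mu$, to which Lemma 3 applies, and a positive multiple of Lebesgue measure on $(0,\omega)$. So $\omega$ is a step of $\lambda$. The same two choices of $\alpha_n$ show that $\lambda$ computes $S$, and hence $0''$.

Conversely, the moments of $2^jZ_L\lambda_L$ are lsc in $n$. So $S$ computes their limits, and therefore computes $\lambda$. A subsequence of the sequence from section 7 gives a limit point that is computable from $0''$. ∎

Thus the order is not destroyed at the critical point. Perfectly ordered and fully disordered strings coexist there, as they do at a first-order transition.

## 9 Outlook

We have found that the scaling limits of a UTM at the Chaitin point lie at least one jump above $\Omega$, and that the easiest ones lie exactly one jump above it. A continuum theory that reproduces the heat capacity along any sequence of cutoffs therefore cannot be solved by an algorithm, even one with access to $\Omega$. In this sense, the tractable continuum limit hoped for in [2] does not exist. Our results do not constrain continuum descriptions of selected sub-ensembles, or descriptions that reproduce neither the heat capacity nor the kink density.

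A weak form of universality survives. Along a given sequence of cutoffs, the scaling functions of different UTMs agree up to bounded factors by Theorem 1(a), and they compute each other by Theorem 2(c).

Lemma 4 uses translator programs to separate the step machine from the remaining programs. We do not know whether Theorem 2 extends to machines that are merely optimal, in the sense that they minimize program size up to an additive constant.

## Appendix A: Supplementary Arguments

### A1. Locating Atoms and Steps

We prove Lemma 1. The oracle approximates the masses of closed rational intervals from above, and those of open rational intervals from below.

Let $z$ be the point in question. It suffices to find rationals $u<z<v$ and to enumerate closed rational intervals that avoid $z$ and whose interiors, relative to $[u,v]$, cover $[u,v]\setminus\{z\}$. By compactness, this locates $z$ to any precision.

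If $z$ is an atom, choose a rational $0<q<\nu\{z\}$, and choose $[u,v]$ to contain no other atom of mass $\ge q$. Then enumerate the closed intervals of mass $<q$.

If $z$ is a step, choose a rational $q$ with $D^+\nu(z)<q<D_-\nu(z)$. Put $F(y)=\nu(-\infty,y]$ and $G(y)=F(y)-qy$. On a small enough interval $[u,v]$, we have $G(y)<G(z)$ for all $y\ne z$. Since $F$ is continuous at $z$,

$$G(z)=\sup_{y\in\mathbb Q\cap[u,v]}\big(\nu(-\infty,y)-qy\big),$$

so the oracle approximates $G(z)$ from below. It can therefore enumerate the rational intervals $[y,y']\subset[u,v]$ with $F(y')-qy<G(z)$. None of them contains $z$. By the right continuity of $F$, their relative interiors cover all other points. ∎

### A2. Counting Alternations

We prove Lemma 2. All intervals are intervals of integers.

For (i), take finitely many of the points $y$, and a minimal subfamily of their intervals $[y-h,y+h]$ that covers them. Each integer lies in at most two of these intervals. Each interval has at most $3h$ points and mass greater than $\Lambda h$. Hence they cover at most $6MN/\Lambda$ points.

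For (ii), choose rationals $a<a'<b'<b$. For a finite set $V\subset\mathbb Z$, define

$$\mathcal L(V)=\{y:\ \text{for some }u<y,\ \ [u,y]\subset V\text{ and }\mu(u,y]<a'(y-u)\},$$

$$\mathcal R(V)=\{y:\ \text{for some }v>y,\ \ [y,v]\subset V\text{ and }\mu(y,v]>b'(v-y)\}.$$

These sets satisfy

$$\mu(\mathcal L(V))\le a'|V|,\qquad b'|\mathcal R(V)|\le\mu(V). \tag{11}$$

For the first inequality, take the largest $y\in\mathcal L(V)$ with its $u$, then the largest member $\le u$, and so on. The intervals $(u,y]$ are disjoint subsets of $V$ that cover $\mathcal L(V)$. For the second, take the smallest $y\in\mathcal R(V)$ with its $v$, then the smallest member $\ge v$, and so on. The intervals $[y,v)$ cover $\mathcal R(V)$, while the intervals $(y,v]$ are disjoint subsets of $V$.

Put $\Lambda=12M2^g$. Choose $J$ and $A>2$ such that

$$6(a'/b')^J\le2^{-g-1},\qquad a+\frac{2\Lambda}A\le a'\Big(1-\frac2A\Big),\qquad b-\frac{2\Lambda}A\ge b'\Big(1+\frac2A\Big).$$

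Let $V_0=[-2N,3N]$. Let $V_r=\mathcal L(V_{r-1})$ for odd $r$, and $V_r=\mathcal R(V_{r-1})$ for even $r$. By (11),

$$|V_{2J}|\le6N(a'/b')^J\le2^{-g-1}N.$$

Part (i) counts at most $2^{-g-1}N$ points. So it suffices to show that any other alternating $y\in[0,N]$ lies in $V_{2J}$.

Put $h_{2J+1}=0$. We prove by induction that

$$[y-2h_{r+1},\,y+2h_{r+1}]\subset V_r\qquad(0\le r\le2J).$$

This holds for $r=0$, since $h_1\le N$. For $r\ge1$, let $|y'-y|\le2h_{r+1}\le2h_r/A$. As $y$ is not counted in (i), moving an endpoint from $y$ to $y'$ changes the masses in (7) by at most $2\Lambda h_r/A$.

If $r$ is odd, take $u=y-h_r$. Then $[u,y']\subset V_{r-1}$ by induction, and

$$\mu(u,y']<(a+2\Lambda/A)\,h_r\le a'(y'-u).$$

If $r$ is even, take $v=y+h_r$. Then $[y',v]\subset V_{r-1}$, and

$$\mu(y',v]>(b-2\Lambda/A)\,h_r\ge b'(v-y').$$

In both cases $y'\in V_r$, which completes the induction. ∎

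## References

[1] G. J. Chaitin, A theory of program size formally identical to information theory, J. ACM 22 (1975) 329–340.

[2] C. Schmidhuber, Chaitin's Omega and an algorithmic phase transition, arXiv:1909.09231.

[3] K. Tadaki, A generalization of Chaitin's halting probability Ω and halting self-similar sets, Hokkaido Math. J. 31 (2002), arXiv:nlin/0212001.

[4] C. S. Calude and M. A. Stay, Natural halting probabilities, partial randomness, and zeta functions, Inform. and Comput. 204 (2006), arXiv:cs/0606033.

[5] K. Tadaki, A statistical mechanical interpretation of algorithmic information theory, arXiv:0801.4194.

[6] J. C. Baez and M. Stay, Algorithmic thermodynamics, Math. Structures Comput. Sci. 22 (2012), arXiv:1010.2067.

[7] R. G. Downey and D. R. Hirschfeldt, *Algorithmic Randomness and Complexity*, Springer, 2010.

[8] L. Bienvenu, D. Desfontaines and A. Shen, Generic algorithms for halting problem and optimal machines revisited, Log. Methods Comput. Sci. 12(2) (2016).

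[9] L. Bienvenu, An. Muchnik, A. Shen and N. Vereshchagin, Limit complexities revisited, Theory Comput. Syst. 47 (2010).

[10] L. Bienvenu, N. Greenberg, A. Kučera, A. Nies and D. Turetsky, Coherent randomness tests and computing the K-trivial sets, J. Eur. Math. Soc. 18 (2016).

[11] K. Miyabe, A. Nies and J. Zhang, Using almost-everywhere theorems from analysis to study randomness, Bull. Symb. Log. 22 (2016).

[12] F. Riesz and B. Sz.-Nagy, *Functional Analysis*, Ungar, 1955, chapter I.

[13] E. Bishop, *Foundations of Constructive Analysis*, McGraw-Hill, 1967.

[14] G. Barmpalias and A. Lewis-Pye, Differences of halting probabilities, J. Comput. System Sci. 89 (2017), arXiv:1604.00216.

[15] J. S. Miller, On work of Barmpalias and Lewis-Pye: a derivation on the d.c.e. reals, in *Computability and Complexity*, LNCS 10010, Springer, 2017.

[16] I. Titov, Extending the Limit Theorem of Barmpalias and Lewis-Pye to all reals, arXiv:2407.14445.

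[17] J. D. Watson, E. Onorati and T. S. Cubitt, Uncomputably complex renormalisation group flows, Nat. Commun. 13 (2022).

[18] J. Purcell, Z. Li and T. Cubitt, Chaitin phase transition, arXiv:2410.02600.
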